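# On the global recovery of self-similar images from randomized measurements by a graph Laplacian assisted iteration with early stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative methods that rebuild a graph Laplacian from the current iterate are known to approach *some* solution of $Au=v$. We prove that a method of this type finds the *true* image for several undersampled or severely ill-conditioned randomized operators. The method alternates Landweber steps with graph steps, and its Gaussian patch weights are capped and balanced in degree. For a fixed image and sufficiently many measurements, one error bound holds with high probability for all initial reconstructors. It involves only the noise level $\delta$, the bandwidth of the weights, and the energy of the true image on the best admissible graph. A safeguarded discrepancy principle attains this bound in $O(\log(1/\delta))$ steps.

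Suppose that the $\ell\times\ell$ patches of an $n$-pixel image fall into unknown groups of more than $M$ identical patches, each group lying within a search window of $N$ pixels. With exact data and vanishing bandwidth, the image is then recovered exactly from $Cn(1/M+\sqrt{\log N}/\ell)$ sub-Gaussian measurements. The term $n/M$ cannot be improved in general. With a larger measurement count, we also treat Gaussian deblurring with random masks.

## 1. Introduction

We study the linear inverse problem

$$Au=v,\qquad A:\mathbb R^n\to\mathbb R^m.\tag{1.1}$$

An image $u^\dagger$ is to be reconstructed from data $v^\delta$ with

$$\|v^\delta-Au^\dagger\|\le\delta.\tag{1.2}$$

If $A$ has a large null space or many tiny singular values, the missing information must come from a regularizer.

Graph-based regularizers obtain this information by connecting pixels that resemble each other. The right graph depends on $u^\dagger$, so in practice it is computed from a preliminary reconstruction $\Psi(v^\delta)$ [6] or updated during the iteration [1, 22, 24]. Bajpai, Mittal and Giri [3] introduced the explicit scheme `IRMGL+Ψ`,

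$$u_{k+1}^\delta=u_k^\delta-\alpha_kA^*(Au_k^\delta-v^\delta)-\beta_k\Delta_{u_k^\delta}u_k^\delta,\qquad u_0^\delta=\Psi(v^\delta),\tag{1.3}$$

and justified the discrepancy principle for it. Other stopping rules are treated in [2], and variational schemes with an updated graph in [1].

These theories yield a solution of (1.1), but they do not show that the graph selects the right one. In [3] the graph term has norm at most a constant times the squared residual. With exact data every solution is therefore a fixed point, and for noninjective $A$ the limit need not be $u^\dagger$. We address the question that this leaves open. *Can a graph computed from the iterates supply the information that the data lack, whatever the initial reconstructor?*

Existing recovery guarantees avoid the circular dependence between the graph and the image. They take as given the linear denoiser [12], the patch groups [9], or a prior with a contraction property [18]. Model-based compressed sensing [7, 13] requires exact or approximate projections onto the model. Message passing with nonlocal means [8] is described by an asymptotic state evolution [5, 19], which does not by itself give a recovery threshold. We know of no published global recovery theorem for a nonlocal regularizer whose graph is computed from the iterates.

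We keep the form (1.3) and make three changes.

- The weights compare $\ell\times\ell$ patches, as in [8, 22].
- They are capped at $1/M$ and rescaled so that the degrees equal one, up to a total deficit $s$.
- The pair $(\alpha_k,\beta_k)$ runs periodically through $(0,1),(1,0),(0,1)$.

Let $N$ be the size of the search window and $\sigma$ the bandwidth of the weights. Let $E(u^\dagger)$ be the least Dirichlet energy of $u^\dagger$ over all admissible graphs, that is, its energy on the best graph chosen with knowledge of the truth. Assume

$$\theta:=\frac1M+\frac sn+\frac{\sqrt{\log N}}{\ell}\le1.\tag{1.4}$$

Our main result is the estimate

$$\|\widehat u^\delta-u^\dagger\|\le C\Big(\delta+\sqrt{E(u^\dagger)}+\sqrt{\sigma n\log N}\Big)\tag{1.5}$$

for the stopped iterate $\widehat u^\delta$. For each fixed image on a periodic grid, it holds with high probability, simultaneously for all $\Psi$ and all data satisfying (1.2), in each of the following cases.

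1. $A$ has independent normalized sub-Gaussian entries and $m\ge Cn\theta$.
2. $A$ is a randomly subsampled bounded orthogonal transform with random column signs, and $m\ge Cn\sqrt\theta\log^6n$.
3. $A$ applies a Gaussian blur of width $\rho\ge\ell$ after each of $J\ge C\rho^2\sqrt\theta\log^3n$ random sign masks, and $s=0$.

In the first two cases, one draw of $A$ serves all images with $E(u^\dagger)=0$. We assume no sparsity, no separation between distinct patches, and no closeness of $\Psi(v^\delta)$ to $u^\dagger$. Our theorems do not cover unmasked blur or ordinary tomography.

The proof rests on a cancellation. A unit Landweber step may increase the norm of the error greatly, but the new error is almost uncorrelated with its average over any admissible graph. Its large norm then adds nearly the same amount to the energy of every such graph, and drops out when the graph is selected. A related cancellation for doubly stochastic kernels and independent noise was found by Landa, Coifman and Kluger [16]. Here it must hold uniformly over errors that depend on $A$ and on all earlier graphs. Balanced graphs also appear in [14, 20], entropic weights in [22], and the unit step in projected Landweber methods [7].

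Section 2 constructs the graphs. Section 3 proves convergence and stability under a deterministic assumption on $A$. Section 4 verifies this assumption in the three cases and gives lower bounds. Section 5 concludes.

## 2. Preliminaries

### 2.1. Graph theory

The nodes are the pixels $S=(\mathbb Z/L\mathbb Z)^2$, with $L\ge3$ and $n=L^2$. A graph is a symmetric function $w:S\times S\to[0,\infty)$ vanishing on the diagonal. Its degree function and Laplacian are

$$d_w(a)=\sum_bw(a,b),\qquad(\Delta u)(a)=\sum_bw(a,b)\big(u(a)-u(b)\big).$$

Fix $R\ge1$ and write $a\sim b$ if $a\ne b$ and their periodic maximum distance is at most $R$. Each pixel has the same number $N\ge8$ of neighbours. The window is called *full* if $N=n-1$.

Sums over pairs run over ordered pairs. We write $\|\cdot\|$ for Euclidean and spectral norms.

### 2.2. Images and graphs

Let $\ell$ divide $L$, and put $Q=\{0,\dots,\ell-1\}^2$ and $p=\ell^2$. The patch of $u$ at $a$ is $u[a]=(u(a+t))_{t\in Q}$. All $n$ overlapping patches are used. Fix an integer $2\le M\le N$ and a number $0\le s\le n/2$. Condition (1.4) is assumed from Section 3 through Subsection 4.3.

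**Definition 2.1.** A graph $\omega$ is *admissible* if it is supported on the pairs $a\sim b$ and

$$\omega\le\frac1M,\qquad d_\omega\le1,\qquad\sum_a\big(1-d_\omega(a)\big)=s.$$

The set of admissible graphs is denoted by $\mathcal W$. We write $\Delta^\omega$ for the Laplacian of the pixel graph

$$w^\omega(a,b)=\frac1p\sum_{t\in Q}\omega(a-t,b-t),$$

and set $P^\omega=I-\Delta^\omega$ and $|u|_\omega^2=\langle u,\Delta^\omega u\rangle$.

The set $\mathcal W$ is a compact polytope. It contains the constant weight $\bar\omega=(n-s)/(nN)$. From the definition,

$$\langle f,\Delta^\omega u\rangle=\frac1p\sum_{a,b}\omega(a,b)\langle f[a],u[a]-u[b]\rangle,\qquad|u|_\omega^2=\frac1{2p}\sum_{a,b}\omega(a,b)\|u[a]-u[b]\|^2.\tag{2.1}$$

The matrix $\Omega=\omega+\operatorname{diag}(1-d_\omega)$ is symmetric and doubly stochastic. In terms of the isometry $\mathcal Ru=p^{-1/2}(u[a])_{a\in S}$, identity (2.1) reads

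$$P^\omega=\mathcal R^*(\Omega\otimes I)\mathcal R.\tag{2.2}$$

Hence $\|P^\omega\|\le1$ and $0\preceq\Delta^\omega\preceq2I$, so that

$$|u|_\omega\le\sqrt2\,\|u\|,\qquad\|\Delta^\omega u\|\le\sqrt2\,|u|_\omega.\tag{2.3}$$

**Definition 2.2.** Let $E(u)=\min_{\omega\in\mathcal W}|u|_\omega^2$. The images in $\Sigma=\{u:E(u)=0\}$ are called *self-similar*. For $\gamma\ge0$, an admissible graph is *$\gamma$-fitted to $u$* if $|u|_\omega^2\le E(u)+\gamma^2$.

The convergence analysis uses only this last property. Rescaled Gaussian weights have it.

**Lemma 2.3.** *Let $\sigma>0$, and let $\omega$ minimize*

$$|u|_\omega^2+\frac\sigma2\sum_{a\sim b}\omega(a,b)\log\frac{\omega(a,b)}{\bar\omega}$$

*over $\mathcal W$. Then $\omega$ is $\gamma$-fitted to $u$ with $\gamma^2=\frac12\sigma n\log N$. Moreover, there is $c:S\to(0,\infty)$ such that*

$$\omega(a,b)=\min\Big\{\frac1M,\ c(a)c(b)\exp\Big(-\frac{\|u[a]-u[b]\|^2}{p\sigma}\Big)\Big\},\qquad a\sim b.\tag{2.4}$$

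*Proof.* All admissible graphs have the same total mass, so the entropy sum is nonnegative by Jensen's inequality. It is at most $n\log N$, since $\omega/\bar\omega\le N$. Comparison with a minimizer in Definition 2.2 proves the first claim.

The minimizer is positive on every pair $a\sim b$, because $\bar\omega$ is feasible and $t\log t$ has derivative $-\infty$ at zero. The constraints are linear, so Lagrange multipliers exist. Stationarity gives

$$p^{-1}\|u[a]-u[b]\|^2+\sigma\log\omega(a,b)+\lambda(a)+\lambda(b)+\eta(a,b)=0,$$

where $\eta(a,b)\ge0$ vanishes unless $\omega(a,b)=1/M$. This is (2.4) with $c=e^{-\lambda/\sigma}$. ∎

**Example 2.4.** Suppose that a set $S'$ of at least $n-s$ positions is partitioned into groups $G$, each consisting of at least $M+1$ pairwise neighbouring positions. Give each pair of distinct positions in $G$ the weight $(n-s)/(|S'|(|G|-1))$. This graph is admissible. If $\bar u_G$ denotes the mean patch of $G$, then (2.1) gives

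$$E(u)\le\frac2p\sum_G\sum_{a\in G}\|u[a]-\bar u_G\|^2.$$

In particular, let the window be full, and let $u$ have at most $k$ distinct patches outside $s_0$ exceptional positions. The patches that occur at most $M$ times occupy at most $kM$ positions. Discarding them shows that $u\in\Sigma$ whenever $s\ge s_0+kM$.

## 3. The iteration assisted by a balanced graph Laplacian

For a set $X$ of images, let $\mathcal T_X$ be the closed convex hull of

$$\{P^\omega f:\omega\in\mathcal W,\ \|f\|\le1\}\ \cup\ \{t\Delta^\omega x:\omega\in\mathcal W,\ x\in X,\ 2t^2|x|_\omega^2\le1\}.\tag{3.1}$$

This set is symmetric, and by (2.3) it lies in the unit ball. For $x\in X$ we have $\Delta^\omega x\in\sqrt2|x|_\omega\mathcal T_X$. Put

$$B=I-A^*A,\qquad\varepsilon=1/1600.$$

**Assumption 3.1.** There are a set $X\ni u^\dagger$ and a number $\Lambda\ge1$ such that, for all $h,h'\in\mathcal T:=\mathcal T_X$ and $\omega\in\mathcal W$,

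$$\text{(A1)}\ \ |\langle Bh,h'\rangle|\le\varepsilon,\qquad\text{(A2)}\ \ |\langle Bh,P^\omega Bh\rangle|\le\varepsilon^2,\qquad\text{(A3)}\ \ \|AP^\omega A^*\|\le\Lambda.$$

This assumption involves neither $\Psi$ nor the iterates. In this section $C$ denotes an absolute constant, and

$$\mu=\big(E(u^\dagger)+\gamma^2\big)^{1/2}.$$

### 3.1. The method

Let $\Delta_u$ denote $\Delta^\omega$ for any graph $\omega$ that is $\gamma$-fitted to $u$, for instance (2.4). We group three steps of (1.3) into one cycle.

**Algorithm 1.** Given $A,v^\delta,\delta,\Psi,\gamma$ and $\tau>0$, set $y_0=\Psi(v^\delta)$. For $j=0,1,\dots$ compute

$$x_j=y_j-\Delta_{y_j}y_j,\qquad z_j=x_j-A^*(Ax_j-v^\delta),\qquad y_{j+1}=z_j-\Delta_{z_j}z_j.\tag{3.2}$$

Put $r_j=\|Ax_j-v^\delta\|+\|x_j-y_j\|$. Return $\widehat u^\delta=x_{j_\delta}$, where $j_\delta$ is the first index such that

$$r_j\le\tau\delta\qquad\text{or}\qquad\big(j\ge1\ \text{ and }\ r_j>r_{j-1}/2\big).\tag{3.3}$$

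The first test is a discrepancy principle. The second is a safeguard for the case in which the unknown model error $\sqrt{E(u^\dagger)}$ exceeds the noise.

We first show that a graph step moves an arbitrary error into a multiple of $\mathcal T$.

**Lemma 3.2.** *Let $\omega$ be $\gamma$-fitted to $y$, and put $x=P^\omega y$ and $d=\|y-u^\dagger\|$. Then*

$$|u^\dagger|_\omega\le\mu+2\sqrt2\,d,\qquad x-u^\dagger\in(5d+2\mu)\mathcal T,\qquad\|x-y\|\le2d+\sqrt2\,\mu.$$

*Proof.* Let $\omega_*$ attain $E(u^\dagger)$. By (2.3),

$$|y|_\omega^2\le|y|_{\omega_*}^2+\gamma^2\le(\mu+\sqrt2\,d)^2.$$

The first and third claims follow from the triangle inequality and (2.3). For the second, write

$$x-u^\dagger=P^\omega(y-u^\dagger)-\Delta^\omega u^\dagger\in\big(d+\sqrt2|u^\dagger|_\omega\big)\mathcal T.\qquad∎$$

The next lemma is the cancellation described in the introduction. It requires no bound on $\|\xi\|$.

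**Lemma 3.3.** *Let $z=u^\dagger+\xi$ and $\zeta\ge0$. Suppose that*

$$|\langle\xi,h\rangle|\le\zeta\quad(h\in\mathcal T),\qquad|\langle\xi,P^\omega\xi\rangle|\le\zeta^2\quad(\omega\in\mathcal W).\tag{3.4}$$

*Then $\|z-\Delta_zz-u^\dagger\|\le\sqrt2\,\mu+6\zeta$.*

*Proof.* For every admissible graph,

$$|z|_\omega^2=\|\xi\|^2+|u^\dagger|_\omega^2+2\langle\xi,\Delta^\omega u^\dagger\rangle-\langle\xi,P^\omega\xi\rangle.$$

Let $\omega$ be the graph fitted to $z$, and put $\lambda=|u^\dagger|_\omega$. Insert the identity on both sides of $|z|_\omega^2\le|z|_{\omega_*}^2+\gamma^2$. The terms $\|\xi\|^2$ cancel, and (3.4) gives

$$\lambda^2-2\sqrt2\,\zeta\lambda-\zeta^2\le\mu^2+2\sqrt2\,\zeta\mu+\zeta^2.$$

Thus $(\lambda-\sqrt2\zeta)^2\le(\mu+2\zeta)^2$, and $\lambda\le\mu+(2+\sqrt2)\zeta$. The first part of (3.4) also gives $\|P^\omega\xi\|\le\zeta$. Therefore

$$\|P^\omega z-u^\dagger\|\le\|P^\omega\xi\|+\|\Delta^\omega u^\dagger\|\le\zeta+\sqrt2\,\lambda\le\sqrt2\,\mu+6\zeta.\qquad∎$$

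**Lemma 3.4.** *Under Assumption 3.1 and (1.2), the errors $d_j=\|y_j-u^\dagger\|$ satisfy*

$$d_{j+1}\le\tfrac1{50}d_j+1.43\,\mu+C\Lambda\delta.\tag{3.5}$$

*Proof.* Put $h=x_j-u^\dagger$, $e=v^\delta-Au^\dagger$ and $t=5d_j+2\mu$. By Lemma 3.2, $h\in t\mathcal T$. Moreover, $z_j=u^\dagger+\xi$ with $\xi=Bh+A^*e$.

By (A1), $\|Ah'\|\le\sqrt2$ for $h'\in\mathcal T$. Hence $|\langle\xi,h'\rangle|\le\varepsilon t+\sqrt2\,\delta$ on $\mathcal T$. Using also (A3),

$$\|AP^\omega Bh\|\le\|AP^\omega h\|+\Lambda\|Ah\|\le3\Lambda t.$$

Together with (A2) and (A3), this yields

$$|\langle\xi,P^\omega\xi\rangle|\le\varepsilon^2t^2+6\Lambda t\delta+\Lambda\delta^2.$$

So (3.4) holds with $\zeta=\varepsilon t+3\Lambda\delta/\varepsilon$. Lemma 3.3 now gives

$$d_{j+1}\le30\varepsilon d_j+(\sqrt2+12\varepsilon)\mu+18\Lambda\delta/\varepsilon.\qquad∎$$

### 3.2. Convergence for exact data

Here and in the next subsection, (3.2) is run without stopping.

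**Theorem 3.5.** *Let Assumption 3.1 hold, let $u^\dagger\in\Sigma$, and let $\delta=0$. If $\gamma=0$, then for every $\Psi$,*

$$\|y_j-u^\dagger\|\le50^{-j}\|\Psi(v)-u^\dagger\|.$$

*If the Gaussian weights (2.4) are used with a bandwidth $\sigma_j\to0$ in cycle $j$, then $y_j\to u^\dagger$ for every $\Psi$.*

*Proof.* In the first case $\mu=0$ in (3.5). In the second, apply Lemma 3.4 to cycle $j$ with $\mu=\gamma_j=(\frac12\sigma_jn\log N)^{1/2}$. This gives $d_{j+1}\le d_j/50+o(1)$. ∎

### 3.3. Stability analysis

The bound on the propagated noise does not grow with the number of cycles.

**Theorem 3.6.** *Under Assumption 3.1 and (1.2), for every $\Psi$ and every $j\ge0$,*

$$\|y_j-u^\dagger\|\le50^{-j}\|\Psi(v^\delta)-u^\dagger\|+\tfrac32\,\mu+C\Lambda\delta.$$

*Proof.* Iterate (3.5) and sum the geometric series. ∎

The observable quantity $r_j$ controls the error from both sides.

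**Lemma 3.7.** *Under the same assumptions,*

$$\max\{d_j,\|x_j-u^\dagger\|\}\le2(r_j+\delta+\mu),\qquad r_j\le6d_j+3\mu+\delta.$$

*Proof.* Let $h=x_j-u^\dagger$. By (A1) and Lemma 3.2,

$$\big|\|Ah\|-\|h\|\big|\le\sqrt\varepsilon\,(5d_j+2\mu)=\frac{d_j}8+\frac\mu{20}.\tag{3.6}$$

Both $d_j$ and $\|h\|$ are at most

$$\|h\|+\|x_j-y_j\|\le r_j+\delta+\frac{d_j}8+\frac\mu{20},$$

which proves the first estimate. For the second, combine $r_j\le\|Ah\|+\delta+\|x_j-y_j\|$ with (3.6), with $\|h\|\le d_j+\|x_j-y_j\|$, and with the last bound of Lemma 3.2. ∎

### 3.4. Convergence for noisy data

**Theorem 3.8.** *Let Assumption 3.1 and (1.2) hold, with $\delta>0$. For every $\Psi$, Algorithm 1 stops at an index*

$$j_\delta\le1+\log_2\max\{1,r_0/(\tau\delta)\}.$$

*If $\omega$ is the graph used to compute $\widehat u^\delta$, then*

$$\|\widehat u^\delta-u^\dagger\|+|u^\dagger|_\omega\le C\Big((\Lambda+\tau)\delta+\sqrt{E(u^\dagger)}+\gamma\Big).$$

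*Proof.* For $j<j_\delta$ we have $\tau\delta<r_j\le2^{-j}r_0$, which bounds the stopping index. Lemmas 3.4 and 3.7 give

$$r_j\le\tfrac14r_{j-1}+C(\Lambda\delta+\mu),\qquad j\ge1.$$

If the second test in (3.3) is met, then $r_{j-1}/4<r_j/2$, and hence $r_j\le2C(\Lambda\delta+\mu)$. Otherwise the algorithm stops with $r_j\le\tau\delta$. In either case, Lemma 3.7 bounds $d_j$ and $\|x_j-u^\dagger\|$, and Lemma 3.2 then bounds $|u^\dagger|_\omega$. ∎

With Lemma 2.3 this gives (1.5). The final graph also fits the *true* image as well as the best admissible graph does, up to a constant factor and the terms in $\delta$ and $\gamma$. If $u^\dagger\in\Sigma$ and $\sigma\le\delta^2/(n\log N)$, the error is $O(\delta)$.

## 4. Forward operators and discussion

We now verify Assumption 3.1. Let $g$ be a standard Gaussian vector in $\mathbb R^n$. For bounded $T\subset\mathbb R^n$, put

$$\mathfrak g(T)=\mathbb E\sup_{h\in T}|\langle g,h\rangle|,\qquad\operatorname{rad}T=\sup_{h\in T}\|h\|.$$

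In this section $C$ and $c$ may depend on the parameter $\kappa$ in the statements, and on nothing else. Standard facts on nets, Gaussian concentration, and the inequalities of Sudakov and Dudley can be found in [23].

### 4.1. The size of the test set

Let $\rho\ge\ell$ divide $L$, and partition $S$ into square *cells* of side $\rho$.

**Lemma 4.1.** *Let $U$ be a union of cells, and suppose that $U=S$ or $s=0$. Put $f=\mathbf 1_Ug$. Then*

$$\mathbb E\sup_{\omega\in\mathcal W}\Big(|\langle f,P^\omega f\rangle|+\|P^\omega f\|^2+\sum_aP^\omega(a,a)f(a)^2\Big)\le C|U|\theta.\tag{4.1}$$

*Moreover, $\mathfrak g(\mathbf 1_U\mathcal T_{\{x\}})^2\le C|U|\theta$ for every image $x$.*

*Proof.* Let $n_a=|U\cap(a+Q)|$. Then $n_a\le p$ and $\sum_an_a=p|U|$. Since $\ell\le\rho$, at most $4|U|$ of the numbers $n_a$ are nonzero. Define $\Gamma$ by

$$\langle f[a],f[b]\rangle=n_a\mathbf 1_{a=b}+p\,\Gamma(a,b).$$

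Each $p\Gamma(a,b)$ is a centred Gaussian quadratic form. Its symmetric matrix has spectral norm at most $1$ and squared Frobenius norm at most $p$. Diagonalization gives

$$\log\mathbb Ee^{\lambda p\Gamma(a,b)}\le2\lambda^2p,\qquad|\lambda|\le\tfrac14.$$

Let $\Gamma_a$ be the maximum of $|\Gamma(a,b)|$ over the at most $(N+1)^2$ positions $b$ that can be reached from $a$ in at most two steps of $\sim$. The choice $\lambda=\sqrt{\log N}/(4\ell)$, which is allowed by (1.4), yields $\mathbb E\Gamma_a\le C\sqrt{\log N}/\ell$. Also, $\Gamma_a=0$ if $n_a=0$.

By (2.2), the three terms in (4.1) are bounded by

$$\frac1p\Big|\sum_{a,b}H(a,b)\langle f[a],f[b]\rangle\Big|,$$

where $H$ is, respectively, $\Omega$, $\Omega^2$, and the diagonal part of $\Omega$. Each such $H$ has nonnegative entries and row sums at most one, and $H(a,a)\le1-d_\omega(a)+1/M$. Each term is therefore at most

$$s+\frac{|U|}M+\sum_a\Gamma_a,$$

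uniformly in $\omega$. This proves (4.1). It also bounds the width of the first set in (3.1), restricted to $U$.

For the second set, let $e_{ab}$ be the unit vector in the direction of $x[a]-x[b]$, or zero if these patches agree. By (2.1) and the Cauchy–Schwarz inequality,

$$|\langle f,\Delta^\omega x\rangle|^2\le2|x|_\omega^2\cdot\frac1p\sum_a\max_{b\sim a}\langle f[a],e_{ab}\rangle^2.$$

The last factor does not depend on $\omega$. Its expectation is at most $C|U|(\log N)/p\le C|U|\theta$. ∎

For $U=S$, the same bound holds for the whole class $\Sigma$.

**Lemma 4.2.** *We have $\mathfrak g(\mathcal T_\Sigma)^2\le Cn\theta$.*

*Proof.* Call the $p$ cosets of $\ell S$ in $S$ *tilings*. Each has $n/p$ positions, and the patches at these positions partition $S$.

We first cover $\Sigma$ by subspaces. Put $\nu=\lceil\min\{M/2,\ell/\sqrt{\log N}\}\rceil$, and suppose $|x|_\omega=0$. Call $a$ *bad* if $d_\omega(a)<1/2$. There are at most $2s$ bad positions, so some tiling contains at most $2s/p$ of them. Every other position $a$ has at least $\nu$ neighbours $b$ with $x[a]=x[b]$.

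Record this tiling, its bad positions, and $\nu$ such neighbours for each of its remaining positions. The recorded equalities define a subspace $V\ni x$. Every pixel outside the bad patches is tied to $\nu$ other distinct pixels, so

$$\dim V\le n/\nu+2s\le4n\theta.$$

There are at most $p(N+1)^{\nu n/p}\le e^{Cn\theta}$ records. Here we used $\nu\le2\ell/\sqrt{\log N}$ and $\log p\le2\ell\le2n\theta$.

We next remove the dependence on the graph by random rounding, in the spirit of Maurey's argument. For a tiling and a choice of $\pi(a)\in\{a\}\cup\{b:b\sim a\}$ at each of its positions, define a linear map $F$ by

$$(Fx)[a]=x[a]-x[\pi(a)]\qquad\text{for $a$ in the tiling.}$$

There are at most $p(N+1)^{n/p}\le e^{Cn\theta}$ such maps. Given any $\omega\in\mathcal W$, choose the tiling uniformly and draw $\pi(a)$ from $\Omega(a,\cdot)$. By (2.1),

$$\mathbb E_FFx=\Delta^\omega x,\qquad\mathbb E_F\|Fx\|^2=2|x|_\omega^2.$$

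Let $Z$ be the largest norm of the orthogonal projection of $g$ onto one of the spaces $FV$. Then

$$|\langle g,\Delta^\omega x\rangle|\le Z\,\mathbb E_F\|Fx\|\le\sqrt2\,Z|x|_\omega\qquad(x\in\Sigma,\ \omega\in\mathcal W).$$

There are at most $e^{Cn\theta}$ spaces $FV$, each of dimension at most $4n\theta$. Gaussian concentration gives $\mathbb EZ\le C\sqrt{n\theta}$. Lemma 4.1 handles the first set in (3.1). ∎

### 4.2. Undersampled random measurements

**Theorem 4.3.** *Let the entries of $\sqrt m\,A$ be independent, with mean zero, variance one, and sub-Gaussian norm at most $\kappa$. Fix an image $x$. If $m\ge Cn\theta$, then with probability at least $1-Ce^{-cm}$, conditions (A1)–(A3) hold with $X=\Sigma\cup\{x\}$ and $\Lambda=C$.*

*Proof.* Let $n\theta\le D\le m$, and put

$$[T]=\operatorname{rad}T+\mathfrak g(T)/\sqrt D,\qquad\mathcal Pf=\{P^\omega f:\omega\in\mathcal W\}.$$

Lemmas 4.1 and 4.2 give

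$$[\mathcal T]\le C,\qquad\mathbb E\operatorname{rad}(\mathcal Pg)\le C\sqrt D,\qquad\mathbb E\,\mathfrak g(\mathcal Pg)\le CD.\tag{4.2}$$

For the last bound, take an independent copy $g'$ and use $2\langle g',Pg\rangle=\langle g_+,Pg_+\rangle-\langle g_-,Pg_-\rangle$, where $g_\pm=(g\pm g')/\sqrt2$.

We use two known estimates in their moment form. First, let $Z$ have independent centred coordinates of sub-Gaussian norm at most $C$. The majorizing measure theorem [17, Theorem 4.1] gives, for $q\ge1$,

$$\Big\|\sup_{h\in T}|\langle Z,h\rangle|\Big\|_{L^q}\le C\big(\mathfrak g(T)+\sqrt q\operatorname{rad}T\big).\tag{4.3}$$

Second, let $Z_1,\dots,Z_m$ be the rows of $\sqrt m\,A$, and let $\mathcal I\subset\{1,\dots,m\}$. By [17, Theorem 1.4], the right side of (4.3) also bounds the $L^q$ norm of

$$\sup_{h\in T}\Big|\Big(\sum_{i\in\mathcal I}\langle Z_i,h\rangle^2\Big)^{1/2}-\sqrt{|\mathcal I|}\,\|h\|\Big|.$$

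Put $Y_i=Z_iZ_i^*-I$ and $Y_{\mathcal I}=\sum_{i\in\mathcal I}Y_i$. Given two sets, normalize them so that $[T]=[T']=1$, apply this estimate to $T\pm T'$ with $q=2D$, and polarize. Since $D\le m$, we obtain

$$\Big\|\sup_{h\in T,\,h'\in T'}|\langle Y_{\mathcal I}h,h'\rangle|\Big\|_{L^D}\le C\sqrt{mD}\,[T][T'].\tag{4.4}$$

We also use that a nonnegative random variable exceeds $e$ times its $L^q$ norm with probability at most $e^{-q}$.

*Step 1: condition (A1).* We have $B=-m^{-1}\sum_iY_i$. By (4.4), the supremum in (A1) is at most $C\sqrt{D/m}$, except with probability $e^{-D}$. On the same event, $\|Ah\|\le C$ for all $h\in\mathcal T$.

*Step 2: quadratic forms.* For $Z$ as in (4.3) and all $q\ge1$, we claim that

$$\Big\|\sup_\omega|\langle Z,P^\omega Z\rangle|\Big\|_{L^q}\le C(D+q).\tag{4.5}$$

For the diagonal part of the form, apply (4.3) in $L^{2q}$ to the set

$$\{(\operatorname{diag}P^\omega)^{1/2}f:\omega\in\mathcal W,\ \|f\|\le1\}.$$

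Its radius is at most one, and its width is at most $C\sqrt D$ by (4.1).

The off-diagonal part equals $4\mathbb E_V\langle Z',P^\omega Z''\rangle$. Here $V$ is a uniformly random subset of $S$, $Z'=\mathbf 1_VZ$, and $Z''=Z-Z'$. Fix $V$. By (4.2), (4.3) and Minkowski's inequality,

$$\|\operatorname{rad}(\mathcal PZ'')\|_{L^q}\le\Big\|\sup_{h\in\mathcal T}|\langle Z'',h\rangle|\Big\|_{L^q}\le C(\sqrt D+\sqrt q),$$

$$\|\mathfrak g(\mathcal PZ'')\|_{L^q}\le\mathbb E_g\Big\|\sup_{f\in\mathcal Pg}|\langle Z'',f\rangle|\Big\|_{L^q(Z'')}\le C(D+\sqrt{qD}).$$

Conditionally on $Z''$, apply (4.3) to $Z'$ and the set $\mathcal PZ''$. Averaging over $V$ proves (4.5).

*Step 3: condition (A3).* For a unit vector $y\in\mathbb R^m$, the vector $\sqrt m\,A^*y$ satisfies the hypothesis of (4.5). Take $q=4m$ and a union bound over a $1/4$-net of the sphere with at most $9^m$ points. This gives $\sup_\omega\|AP^\omega A^*\|\le C$, except with probability $e^{-m}$.

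*Step 4: condition (A2).* With $P=P^\omega$ and a uniformly random subset $\mathcal I$,

$$m^2\langle Bh,PBh\rangle=\sum_i\langle Y_ih,PY_ih\rangle+4\,\mathbb E_{\mathcal I}\langle Y_{\mathcal I}h,PY_{\mathcal I^c}h\rangle.\tag{4.6}$$

Fix $\mathcal I$ and let $T'=\{P^\omega Y_{\mathcal I^c}h:\omega\in\mathcal W,\ h\in\mathcal T\}$. Apply (4.4) to the pairs $(\mathcal T,\mathcal T)$ and $(\mathcal T,\mathcal Pg)$. With (4.2), this gives

$$\|\operatorname{rad}T'\|_{L^D}\le C\sqrt{mD},\qquad\|\mathfrak g(T')\|_{L^D}\le C\sqrt{mD}\;\mathbb E_g[\mathcal Pg]\le C\sqrt m\,D.$$

Thus $\|[T']\|_{L^D}\le C\sqrt{mD}$. The set $T'$ is independent of $Y_{\mathcal I}$, so we may apply (4.4) once more, conditionally. It follows that the supremum over $h$ and $\omega$ of the absolute value of the last term in (4.6) has $L^D$ norm at most $CmD$.

Expanding $Y_ih=\langle Z_i,h\rangle Z_i-h$, we bound the absolute value of the first term in (4.6) by

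$$m\Big(\|Ah\|^2\max_i|\langle Z_i,PZ_i\rangle|+2\|Ah\|\|APh\|+1\Big).$$

On the event of Step 1, estimate (4.5) with $q=D$ bounds this uniformly by $CmD$, except with probability $me^{-D}$. The supremum in (A2) is therefore at most $CD/m$.

Finally, choose $D=c_0m$ with $c_0$ small enough for (A1) and (A2). The requirement $D\ge n\theta$ is the assumed bound on $m$. The total failure probability is at most $(m+3)e^{-c_0m}$. ∎

For structured operators we use a simpler criterion, at the price of replacing $\theta$ by $\sqrt\theta$. Let $|P|=(P^2)^{1/2}$. Let $\mathcal T_X'$ be the closed convex hull of $\mathcal T_X$ and all vectors $|P^\omega|^{1/2}f$ with $\omega\in\mathcal W$ and $\|f\|\le1$. This set is symmetric. It has radius one, since $P^\omega$ fixes constant images.

**Lemma 4.4.** *If $\big|\|Ah\|^2-\|h\|^2\big|\le\varepsilon/2$ on $\mathcal T_X'$, then (A1)–(A3) hold with $\Lambda=2$. Moreover, for $U$ as in Lemma 4.1 and every image $x$,*

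$$\mathfrak g(\mathbf 1_U\mathcal T'_{\{x\}})^2\le C|U|\sqrt\theta,\qquad\mathfrak g(\mathcal T'_{\Sigma\cup\{x\}})^2\le Cn\sqrt\theta.$$

*Proof.* Polarization with $(h\pm h')/2$ gives $|\langle Bh,h'\rangle|\le\varepsilon$ on $\mathcal T_X'$. This contains (A1), and it implies

$$|\langle Bh,PBh\rangle|\le\big\||P|^{1/2}Bh\big\|^2\le\varepsilon^2,\qquad\|APA^*\|\le\big\|A|P|^{1/2}\big\|^2\le2.$$

The width bounds follow from $\||P|^{1/2}f\|^2\le\|f\|\|Pf\|$, the Cauchy–Schwarz inequality, and Lemmas 4.1 and 4.2. ∎

**Theorem 4.5.** *Let $F$ be an orthogonal matrix with entries at most $\kappa/\sqrt n$ in modulus. Form $A$ from $m$ independently and uniformly chosen rows of $\sqrt{n/m}\,F$, and multiply its columns by independent uniform signs. Fix an image $x$. If $m\ge Cn\sqrt\theta\log^6n$, then with probability at least $1-2/n$, conditions (A1)–(A3) hold with $X=\Sigma\cup\{x\}$ and $\Lambda=2$.*

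*Proof.* Let $T$ have radius one and let $0<t<1$. By [21, Theorem 3.3], $\sup_{h\in T}|\|Ah\|^2-\|h\|^2|\le t$ with probability at least $1-2e^{-\eta}$, provided that

$$m\ge C(1+\eta)^2t^{-2}\max\{1,\mathfrak g(T)^2\}\log^4n.$$

Take $T=\mathcal T_X'$, $t=\varepsilon/2$ and $\eta=\log n$, and apply Lemma 4.4. ∎

### 4.3. Image deblurring with random masks

Let $\chi_1,\dots,\chi_J$ be masks with independent uniform signs as entries, and let $\odot$ denote the pointwise product. Consider

$$Au=J^{-1/2}\big(K(\chi_1\odot u),\dots,K(\chi_J\odot u)\big).\tag{4.7}$$

We assume that $K$ has columns of unit norm and that, for every cell $\mathcal C$,

$$\sum_{\text{cells }\mathcal C'}\ \max_{a\in\mathcal C,\,b\in\mathcal C'}|K^*K(a,b)|\le\kappa^2.\tag{4.8}$$

Summing the pixels of each cell gives $\kappa=1$. For the normalized periodic Gaussian blur of standard deviation $\rho$, completing the square gives

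$$0\le K^*K(a,b)\le C\sum_{z\in L\mathbb Z^2}e^{-|a-b+z|^2/(4\rho^2)},$$

so (4.8) holds with an absolute constant.

**Theorem 4.6.** *Let $s=0$, let $\rho\ge\ell$ divide $L$, and let $A$ be given by (4.7) and (4.8). Fix an image $x$. If*

$$J\ge C\rho^2\sqrt\theta\,\log^3n,$$

*then with probability at least $1-2e^{-cJ}$, conditions (A1)–(A3) hold with $X=\{x\}$ and $\Lambda=2$.*

*Proof.* Put $T=\mathcal T'_{\{x\}}$, $D=\rho^2\sqrt\theta\ge1$, and $\|h\|_\square=\max_{\mathcal C}\|\mathbf 1_{\mathcal C}h\|$. We first show that the covering numbers satisfy

$$\log\mathcal N(T,\|\cdot\|_\square,t)\le CDt^{-2}\log n,\qquad0<t\le1.\tag{4.9}$$

If $U$ consists of $k$ cells, then $\mathfrak g(\mathbf 1_UT)^2\le CkD$ by Lemma 4.4. By Sudakov's inequality, $\mathbf 1_UT$ has a Euclidean $t\sqrt{k/2}$-net with at most $e^{CD/t^2}$ points. Fix such a net for every $U$.

Given $h\in T$, let $U_0$ be the union of the cells on which $h$ has norm greater than $t$. There are at most $t^{-2}$ of these cells. If $U_i\ne\emptyset$, choose a net point $f_i$ for $\mathbf 1_{U_i}h$. Let $U_{i+1}$ consist of the cells of $U_i$ on which $h-f_i$ has norm greater than $t$. The number of cells is at least halved in each round, so there are at most $1+\log_2n$ rounds.

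The vector equal to $f_i$ on $U_i\setminus U_{i+1}$, and to zero outside $U_0$, is within $t$ of $h$ in $\|\cdot\|_\square$. There are at most $n^{C/t^2}$ possible chains $(U_i)$, and at most $e^{CD/t^2}$ choices of $f_i$ in each round. This proves (4.9).

For $t<1/n$ we use the volumetric bound $n\log(3/t)$ instead. Dudley's bound for Talagrand's functional $\gamma_2$ then gives

$$\gamma_2(T,\|\cdot\|_\square)\le C\sqrt D\,\log^{3/2}n.$$

Write $Ah=V_h\chi$, where $\chi$ stacks the masks and $V_h=J^{-1/2}I_J\otimes K\operatorname{diag}(h)$. Then $\|V_h\|_F=\|h\|$. The $(\mathcal C,\mathcal C')$ block of $\operatorname{diag}(h)K^*K\operatorname{diag}(h)$ has norm at most $\|h\|_\square^2$ times the corresponding maximum in (4.8). By the Schur test, $\|V_h\|\le\kappa J^{-1/2}\|h\|_\square$.

We now use the theorem of Krahmer, Mendelson and Rauhut [15, Theorem 1.4]. Consider a symmetric set of matrices $V$ with $\|V\|_F\le1$ and $\|V\|\le\beta$, and let $G$ be its $\gamma_2$ functional in the spectral norm. Then, for $t>0$,

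$$\mathbb P\Big(\sup_V\big|\|V\chi\|^2-\|V\|_F^2\big|\ge C(G+G^2)+t\Big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\beta^2(1+G)^2},\frac t{\beta^2}\Big\}\Big).$$

In our case $\beta=\kappa/\sqrt J$ and $G\le C(D\log^3n/J)^{1/2}$. The assumption on $J$ makes $C(G+G^2)\le\varepsilon/4$. Take $t=\varepsilon/4$ and apply Lemma 4.4. ∎

For Gaussian blur with $J<\rho^2$, a dimension count bounds the smallest singular value of $A$ by the $\lceil n/J\rceil$-th singular value of $K$. The latter is at most $C\rho e^{-c\rho^2/J}$. Now take $M=\ell=\rho\le N$. Up to logarithms, Theorem 4.6 requires only $J\approx\rho^{3/2}$ masks. When $\rho$ exceeds a sufficiently high power of $\log n$, the operator is then severely ill-conditioned. Nevertheless, Algorithm 1 reconstructs a given self-similar image at full resolution with error $C(\delta+\gamma)$, where $C$ does not depend on $\rho$ or $n$.

**Remark 4.7.** The square root in Theorems 4.5 and 4.6 can be removed by using a more expensive graph. Replace $\mathcal W$ in all definitions by

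$$\mathcal W_+=\{\omega\in\mathcal W:P^\omega\succeq-I/M\},$$

assumed nonempty. By (2.2), this set contains the graphs of Example 2.4. Section 3 and the width bounds remain valid, since they use only compactness and $\mathcal W_+\subset\mathcal W$. Now $|P^\omega|\preceq P^\omega+2I/M$, so (4.1) gives Lemma 4.4, and hence both theorems, with $\theta$ in place of $\sqrt\theta$. Fitting the graph becomes a semidefinite program, and formula (2.4) no longer applies.

### 4.4. Comparison analysis

The following lower bounds apply to every reconstruction method.

**Theorem 4.8.** *Let the window be full.*

*(i) Suppose that $M+1$ divides $L$ and $m<n/(M+1)$. For every random $m\times n$ matrix and every measurable reconstruction method, some $u^\dagger\in\Sigma$ is recovered from exact data with probability zero.*

*(ii) Suppose that $s\ge16pM$ and $\|A\|_F^2\le2n$. If some method has error at most $C_0\delta$ for all $\delta>0$, all $u^\dagger\in\Sigma$ and all data satisfying (1.2), then*

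$$m\log(1+4C_0)\ge\frac n{8p}-\log2.$$

*Proof.* (i) By Example 2.4, $\Sigma$ contains the space $V$ of images with horizontal period $L/(M+1)$. Its dimension is $n/(M+1)>m$. For fixed $A$, the set of recovered images meets each coset of $V\cap\ker A$ in at most one point, so it is a null set in $V$. Fubini's theorem gives the claim.

(ii) Applying the method to the midpoint of $Au$ and $Au'$ shows that $\|u-u'\|\le C_0\|A(u-u')\|$ on $\Sigma$.

Fill the $k=n/p$ squares of a tiling with $\pm\phi$, where $\phi\in\{\pm1\}^Q$. Such an image has at most $16p$ distinct patches, so it belongs to $\Sigma$. The average of $\|Au\|^2$ over $\phi$ and the $k$ signs is $\|A\|_F^2$. Hence, for some $\phi$, at least half of the sign patterns satisfy $\|Au\|\le2\sqrt n$.

By Hoeffding's inequality, a Hamming ball of radius $k/4$ contains at most a fraction $e^{-k/8}$ of all patterns. We can therefore select at least $e^{k/8}/2$ of these images with mutual distances at least $\sqrt n$. Their data are $\sqrt n/C_0$-separated and lie in a ball of radius $2\sqrt n$ in $\mathbb R^m$. Comparing volumes gives $e^{k/8}/2\le(1+4C_0)^m$. ∎

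In the setting of (i), the count in Theorem 4.3 is optimal up to a constant when $s\le n/M$ and $\ell\ge M\sqrt{\log N}$. Part (ii) explains why we compare patches. For $p=1$, as in [3], no method is uniformly stable on $\Sigma$ with $m=o(n)$ under the stated normalization.

The masks in (4.7) are also needed. The space $V$ in the proof of (i) contains plane waves of the highest vertical frequencies, which an unmasked Gaussian blur almost annihilates.

For a concrete case, take a full window, $M$ and $\ell$ of order $n^{1/4}$, and $s$ a sufficiently large multiple of $n^{3/4}$. Consider images with $O(\sqrt n)$ distinct patches outside $O(n^{3/4})$ positions. By Example 2.4 and Theorems 3.5 and 4.3, all of them are recovered from $O(n^{3/4}\sqrt{\log n})$ Gaussian measurements, with high probability. This class includes arbitrary mosaics of a bounded number of unknown $\ell\times\ell$ tiles.

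Total variation minimization cannot recover such a mosaic when the tiles are generic. No two adjacent pixels then agree, so total variation is differentiable at $u^\dagger$ with a nonzero gradient. For Gaussian $A$ with $m<n$, this gradient almost surely lies outside the range of $A^*$. Thus $u^\dagger$ is not a minimizer subject to (1.1), even for $m=n-1$.

### 4.5. Computational cost

A cycle uses one application of $A$, one of $A^*$, and two graphs. With running sums, all patch distances and one graph step cost $O(nN)$ operations.

Unlike the weights in [3], ours require a balancing computation. For $\gamma=0$ this is a linear program with $nN/2$ variables. For $\sigma>0$ it is an entropic transport problem with capacity constraints, of the kind treated by scaling methods in [4]. It need not be solved to optimality, since any admissible $\gamma$-fitted graph suffices.

## 5. Concluding remarks

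For the randomized operators considered here, rebuilding a balanced patch graph from the iterates recovers information that the data alone do not determine. The guarantee holds for every initial reconstructor, and the stopping rule requires no knowledge of $E(u^\dagger)$.

Our constants are large and have not been optimized, and we report no numerical experiments. Three questions remain open.

- For small patches there is a gap between the sufficient term $n\sqrt{\log N}/\ell$ and the necessary term $n/\ell^2$. Results on high-dimensional clustering [11] suggest that part of it may be computational.
- We do not know whether Theorems 4.5 and 4.6 hold with $\theta$ in place of $\sqrt\theta$ for the Gaussian weights (2.4).
- Our proof does not cover unbalanced weights or block-matching filters such as [10].
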